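\documentclass[a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\phi}{\varphi}

\title{On the training cost of the superiority of deep learning:\\ samples, parameters, and epochs}
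\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over sparse function classes, small deep networks are known to converge polynomially faster than every linear estimator, provided that the empirical risk is minimized exactly.
We determine how much of this superiority remains when the network has to be trained.
A training procedure is described only by its resources: $n$ samples, $S$ bits of trainable state, and $T$ epochs.
The architecture and the update rule are arbitrary.
When the epochs follow a fixed order, we show that such a procedure can detect a weak signal only if a fixed linear model of dimension $ST$ can detect it, and we give a converse.
For the sparse affine class generated by \emph{any} bounded pattern of finite positive smoothness, it follows that the best rate exponent under $nST\le N$ is that of linear estimators with $N$ samples, or $1/2$ if this is larger.
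For piecewise constant functions, sparse wavelet classes, and Besov classes, we find the minimax risk as a function of $(n,S,T)$ up to log factors.
These rates also hold when the samples are drawn from the training set with replacement, for any number of epochs, and they are attained by stochastic gradient descent with pruning.
In particular, the networks of polylogarithmic size that are minimax optimal for piecewise constant functions do not improve on the linear rate in polylogarithmically many epochs.
Optimality requires parameters $\times$ epochs to be of the order of the sample size.
\end{abstract}

\section{Introduction}

A standard explanation of the success of deep learning compares two convergence rates over a non-convex class of targets.
One is the rate of the best linear estimator, and the other is that of the empirical risk minimizer over a small network.
\citet{HS} traced the gap between them to the fact that a linear estimator has the same worst-case risk on a class and on its convex hull.
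They concluded that networks of moderate size can be optimal, and they left the analysis of stochastic optimization open.

This paper shows that the obstruction faced by linear estimators returns once training is taken into account.
It then constrains the product of the sample size, the number of parameters, and the number of epochs.
The present section is an informal overview, and precise definitions begin in Section \ref{sec:2}.

\subsection{Nonparametric regression with a training budget}

We study the following problem.
\begin{quote}
The training set consists of $n$ i.i.d.\ pairs $(X_i,Y_i)\in[0,1]^d\times\R$ with $Y_i=f^\circ(X_i)+\xi_i$ and Gaussian noise.
A \emph{trainer} makes $nT$ steps. In each step it reads one pair and updates a state of $S$ bits.
It must estimate $f^\circ$ from its final state.
\end{quote}
The pairs are read either cyclically or at random with replacement.
Stochastic gradient descent (SGD), Adam, and full-batch gradient descent in finite precision are trainers, whatever the architecture, the loss, and the initialization.
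For them, $S$ is proportional to the number of trainable parameters times the word length. We call
\[
N:=nST
\]
the \emph{budget}. For a dense network, it is essentially the number of arithmetic operations spent on training.

\begin{table}[h]
\centering
\caption{Minimax risks up to log factors: ideal optimization, linear methods, and training}
\label{table:1}
\vspace{1mm}
\renewcommand{\arraystretch}{1.7}
{\small
\begin{tabular}{|c||c|c|c|}
\hline
Target class & $J_k\ (k\ge2)$ & $\mathcal J^p_\psi\ (1<\beta\le2\alpha)$ & $B^s_{p,q}\ (p<2,\ s>d/p)$\\
\hline\hline
Ideal deep learning & $n^{-1}$ & $n^{-\frac{2\alpha}{2\alpha+1}}$ & $n^{-\frac{2s}{2s+d}}$\\
\hline
Linear methods & $n^{-\frac12}$ & $n^{-\frac{\beta}{\beta+1}}$ & $n^{-\frac{2\gamma}{2\gamma+d}}$\\
\hline
Trainers (this work) & $n^{-1}+N^{-\frac12}$ &
$n^{-\frac{2\alpha}{2\alpha+1}}+S^{-2\alpha}+N^{-\frac{2\alpha\beta}{2\alpha\beta+2\alpha+\beta}}$ &
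$n^{-\frac{2s}{2s+d}}+S^{-\frac{2s}d}+N^{-\frac{2\gamma}{2\gamma+d}}$\\
\hline
\end{tabular}}

\vspace{2mm}
\begin{minipage}{0.95\textwidth}\small
{\sf Note.} The classes consist of piecewise constant functions, functions with weak $\ell^p$ wavelet coefficients, and a Besov ball (Section \ref{sec:rates}).
Here $\alpha=1/p-1/2$ and $\gamma=s-d\alpha$.
For the first two rows, see \citet{HS}, \citet{Suzuki}, \citet{DJ}, and Lemma \ref{lem:linear}.
The last row is Theorem \ref{thm:rates}, which also covers $\beta\le1$.
\end{minipage}
\end{table}

Table \ref{table:1} shows the answer for three classes.
The term in $n$ is the usual minimax rate, and the term in $S$ is the error of describing the target with $S$ bits.
The term in $N$ is the cost of \emph{finding} that description.
For $J_k$ and $B^s_{p,q}$, it is exactly the linear rate with $n$ replaced by $N$.

\subsection{Related work on deep learning and on bounded memory}

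Superiority to linear estimators was proved for empirical risk minimizers by \citet{SH}, \citet{IF}, \citet{Suzuki}, and \citet{HS}.
\citet{SA} obtained it for noisy gradient descent with infinitely many parameters.
For online nonparametric regression, \citet{ZS} showed that the memory must be at least the metric entropy, and that this nearly suffices for Sobolev ellipsoids.
Tradeoffs among width, time, and data were derived for parities by \citet{Edelman}, under a statistical query model of the gradients.

Our lower bounds belong to the theory of learning with bounded memory.
Product tradeoffs are known for sparse problems with high-dimensional samples \citep{Shamir,SD,BGMNW}, and for the needle problem, in which one unknown symbol of a stream is slightly too frequent \citep{LZ,BGL}.
The cyclic lower bound for $J_k$ is a regression form of the latter.
From this literature we take the division of the stream into blocks and the measurement of information under the null hypothesis.

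The closest general results are those of \citet{DS} and \citet{GHPS}.
The former prove $nST=\tilde\Omega(M/\ve^2)$ for $M$ pairwise uncorrelated alternatives of strength $\ve\lesssim M^{-3}$.
The latter treat signals planted in one of many independent groups of coordinates.
In Gaussian regression, Theorem \ref{thm:main} needs neither independence nor orthogonality, and for $M$ bounded orthonormal alternatives it gives the same bound for $\ve\lesssim M^{-1/2}$, up to log factors.

These lower bounds concern passes in a fixed order.
Sampling with replacement from a fixed input has been studied for Boolean functions, as the random-query model \citep{RZ,Dinur}.
Our Lemma \ref{lem:delete} is in the spirit of that work, where a small memory prevents an algorithm from knowing whether every coordinate has appeared.
We are not aware of earlier minimax rates in that model.

\subsection{Contribution of this paper}

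The results are unconditional, and they can be summarized as follows.
\begin{itemize}
\item We compare trainers with linear models.
For an arbitrary spatially homogeneous prior on weak signals, a cyclic trainer detects nothing unless some subspace of dimension $ST$ captures a detectable amount of energy (Theorem \ref{thm:main}).
A converse holds for every bounded class, up to its entropy (Theorem \ref{thm:char}).
\item We determine the optimal exponent in the budget over the $\ell^0$-bounded affine class, for every bounded pattern of finite positive smoothness $s$ (Theorem \ref{thm:pattern}).
If $s\ge d/2$, small networks trained for few epochs have no better exponent than linear estimators.
\item We prove the last row of Table \ref{table:1} for both sampling schemes (Theorem \ref{thm:rates}).
This gives the exact amount of overparameterization, or of repeated training, that minimax optimality requires (Corollary \ref{cor:over}).
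\end{itemize}

Section \ref{sec:2} defines trainers and proves a basic inequality.
Section \ref{sec:3} contains the general theory, and Section \ref{sec:4} applies it to sparse classes.
Section \ref{sec:5} analyzes SGD with pruning and derives the exact rates.
Section \ref{sec:6} discusses what remains open.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Lebesgue $L^2$ norm, the Euclidean norm, or the operator norm. $P_\V$ is the orthogonal projection onto a subspace $\V$.
\item $\TV$, $\KL$, and $I(\cdot\,;\cdot)$ are the total variation distance, the Kullback--Leibler divergence, and the mutual information.
\item $\Lambda:=\log N$. The positive constants $c$ and $C$ may change from line to line, and they depend only on the fixed parameters of the problem. We always assume that $N$ exceeds such a constant.
\end{itemize}

\section{General theories in estimation with bounded memory}\label{sec:2}

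\subsection{General settings}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ with $Y_i=f^\circ(X_i)+\xi_i$, where $\xi_i$ is standard Gaussian and independent of $X_i$.
Other variances reduce to this one by scaling.
Let $\nu$ be the density of $X_i$ on $[0,1]^d$.
The design is \emph{uniform} if $\nu=1$, and \emph{unknown} if we know only that $1/2\le\nu\le3/2$.
The risk is $R(\hat f,f^\circ):=\E\|\hat f-f^\circ\|^2$.

\begin{dfn}
An \emph{$(n,S,T)$-trainer} has a random seed $\omega$, independent of the data, and states $W_t\in\{0,1\}^S$ given by
\[
W_0=U_0(\omega),\qquad W_t=U_t(W_{t-1},Z_{i_t},\omega),\quad t=1,\dots,nT.
\]
Its output $\hat f\in L^2([0,1]^d)$ is a function of $(W_{nT},\omega)$. All these maps are arbitrary measurable maps.
The trainer is \emph{cyclic} if $i_t\equiv t\pmod n$.
It samples \emph{with replacement} if the $i_t$ are i.i.d.\ uniform on $\{1,\dots,n\}$ and independent of everything else.
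\end{dfn}

\begin{rem}
The state holds the weights, the momenta, and the partial sum of a minibatch gradient.
Computation within a step is free.
So are frozen weights that do not depend on the training set, such as random or pretrained features.
\end{rem}

\subsection{Relationship between memory and distinguishability}

The next lemma plays the role of the cut-and-paste inequality in \citet{BGMNW}.

\begin{lem}\label{lem:block}
Let $V_1,\dots,V_K$ be independent under each of two laws $\Pb$ and $\Pb'$, and let $L_b\in L^2(\Pb)$ be the likelihood ratio of $V_b$.
A deterministic algorithm reads $V_1,\dots,V_K$ in this order $T$ times and keeps $S$ bits between blocks.
Let the transcript $\Pi$ be the list of its states at the ends of the blocks.
Then, with information and moments computed under $\Pb$,
\[
I(V_b;\Pi)\le ST,\qquad
\TV(\Pb_\Pi,\Pb'_\Pi)\le3\Bigl(\sum_{b=1}^K\Var\E[L_b\mid\Pi]\Bigr)^{1/2}.
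\]
\end{lem}

\begin{proof}
The transcript is determined by the other blocks, which are independent of $V_b$, and by the $T$ states that leave block $b$. This gives the first claim.

A given transcript occurs exactly when each block maps its prescribed incoming states to its prescribed outgoing states.
This is a product event, so the blocks are independent given $\Pi$.
Put $u_b=\E[L_b\mid\Pi]-1$ and $\delta=\sum_b\E u_b^2$.
The likelihood ratio of $\Pi$ is $\prod_b(1+u_b)$, and $\E u_bu_{b'}=\E(L_b-1)(L_{b'}-1)=0$ for $b\ne b'$. Moreover,
\[
\Bigl(1-\prod_b(1+u_b)\Bigr)_+\le\Bigl|\sum_bu_b\Bigr|+4\sum_bu_b^2.
\]
Indeed, this is trivial if some $|u_b|\ge1/2$, and otherwise it follows from $1-x\le-\log x$ and $\log(1+u)\ge u-u^2$.
Taking expectations gives $\TV\le\min\{1,\sqrt\delta+4\delta\}\le3\sqrt\delta$.
\end{proof}

\section{Comparison of trainers with linear models}\label{sec:3}

The design is uniform in Sections \ref{sec:31} and \ref{sec:32}.

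\subsection{Energy captured by a linear model}\label{sec:31}

\begin{dfn}
For a jointly measurable random function $g$ with $\E\|g\|^2<\infty$ and an integer $r\ge1$, let
\[
\En_r(g):=\sup_{\dim\V\le r}\E\|P_\V g\|^2,
\]
where $\V$ runs over non-random subspaces of $L^2([0,1]^d)$.
\end{dfn}

Thus $\En_r(g)$ is the sum of the $r$ largest eigenvalues of $\Sigma=\E[g\otimes g]$, and $\En_r\le r\En_1$.
The following standard computation shows that linear estimators fail when $n\En_1\lesssim1$.

\begin{lem}\label{lem:linear}
Every linear estimator $\hat f=\sum_iY_i\phi_i(\cdot\,;X_1,\dots,X_n)$ satisfies
$\E R(\hat f,g)\ge\E\|g\|^2/(1+n\En_1(g))$.
\end{lem}

\begin{proof}
We may assume $\sum_i\E\|\phi_i\|^2<\infty$.
The operator $Af=\int f(x)\sum_i\E[\phi_i\mid X_i=x]\dd x$ maps the target to the mean of $\hat f$, and $\|A\|_{\rm HS}^2\le n\sum_i\E\|\phi_i\|^2$.
Hence $R(\hat f,g)\ge\|Ag-g\|^2+\|A\|_{\rm HS}^2/n$.
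In terms of the eigenpairs $(\lambda_i,e_i)$ of $\Sigma$, the average of this bound is
$\sum_i(\lambda_i\|Ae_i-e_i\|^2+\|Ae_i\|^2/n)\ge\sum_i\lambda_i/(1+n\lambda_i)$.
\end{proof}

Our first main result says that trainers fail under the same condition with $\En_{ST}$ in place of $\En_1$.
Let $Q_f$ denote the law of the output when $f^\circ=f$.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property.
Let $f_0\in L^2([0,1]^d)$, $\ve>0$, and $\kappa\ge1$.
Let $g$ be a random function such that $\|g\|\le\ve$ and $\|g\|_{L^\infty}\le1/(8\Lambda)$ almost surely, and $\E g(x)^2\le\kappa\ve^2$ for almost every $x$. If
\[
n\,\En_{ST}(g)\le\frac c\Lambda\qquad\text{and}\qquad\kappa N\ve^4\le\frac c{\Lambda^2},
\]
then every cyclic $(n,S,T)$-trainer satisfies $\E\,\TV(Q_{f_0+g},Q_{f_0})\le1/8$.
\end{thm}

\begin{proof}
By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
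\TV(Q_f,Q_{f'})\le\sqrt n\,\|f-f'\|/2.
\end{equation}
Let $B=\lfloor1/(64\Lambda\ve^2)\rfloor\ge1$.
If $n\le B$, the claim follows from (\ref{eq:pinsker}).
Otherwise, cut $\{1,\dots,n\}$ into $K\le2n/B$ consecutive blocks of length at most $B$.

\emph{Removing the leading directions.}
Write $\En=\En_{ST}(g)$.
Let $g_1$ be the projection of $g$ onto $ST$ leading eigenfunctions of $\Sigma$, and let $g_2=g-g_1$. Then
\begin{equation}\label{eq:split}
\E\|g_1\|^2=\En,\qquad\En_1(g_2)\le\frac{\En}{ST},\qquad\E g_2(x)^2\le\kappa\ve^2\ \text{ a.e.}
\end{equation}
The last bound holds because $\E[\langle g,e\rangle g_2]=0$ for each leading eigenfunction $e$, so that $\E g_1(x)g_2(x)=0$.
By (\ref{eq:pinsker}), replacing $g$ by $g_2$ changes the expected distance by at most $\sqrt{n\En}/2$.

\emph{Each block carries a weak signal.}
Let $\theta_b=(g_2(X_i))_{i\in\text{block }b}$, and let $G$ be the event that $\|\theta_b\|^2\le1/(4\Lambda)$ for every $b$.
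Given $g$, the variables $64\Lambda^2g(X_i)^2$ are independent and lie in $[0,1]$, and their sum over a block has mean at most $\Lambda$.
By Chernoff's bound, the sum exceeds $4\Lambda$ with probability at most $e^{(e-1)\Lambda-4\Lambda}\le N^{-2}$.
By Markov's inequality, $\sum_{i\le n}g_1(X_i)^2$ exceeds $1/(16\Lambda)$ with probability at most $16\Lambda n\En$.
The triangle inequality now gives $\Pb(G^c)\le N^{-1}+16\Lambda n\En$.

\emph{The signal has no preferred direction.}
Let $\Gamma_b=\E[\theta_b\theta_b^\top\mid X_1,\dots,X_n]$.
This is the Gram matrix of the i.i.d.\ vectors $v_i=g_2(X_i)$, regarded as elements of the $L^2$ space of the prior.
The operator $\E[v_i\otimes v_i]$ has the same nonzero spectrum as $\E[g_2\otimes g_2]$.
Therefore (\ref{eq:split}) and Lemma \ref{lem:rudelson} give
\[
\E\|\Gamma_b\|\le\frac{2B\En}{ST}+16\kappa\ve^2\Lambda.
\]

\emph{Conclusion.}
Condition on the inputs and the seed, whose law does not depend on the target.
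The vectors $V_b=(Y_i-f_0(X_i))_{i\in\text{block }b}$ are independent and standard Gaussian under $f_0$, and they are shifted by $\theta_b$ under $f_0+g_2$.
Under $f_0$, the joint law of $V_b$ and the transcript does not involve $g$.
We can thus apply Lemma \ref{lem:block} for each $g$ and average over $g$ by Lemma \ref{lem:BL}.
By Jensen's inequality, the contribution of $G$ to $\E\,\TV(Q_{f_0+g_2},Q_{f_0})$ is at most
\[
C\Bigl(\sum_{b=1}^K\bigl(ST\,\E\|\Gamma_b\|+N^{-2}\bigr)\Bigr)^{1/2}
\le C\bigl(n\En+\kappa\Lambda^2N\ve^4+N^{-1}\bigr)^{1/2},
\]
where we used $1/B\le128\Lambda\ve^2$.
The three errors sum to at most $1/8$ when $c$ is small and $N$ is large.
\end{proof}

\begin{rem}
Since we conditioned on the inputs, the theorem remains true if the trainer knows all of $X_1,\dots,X_n$ for free, as a linear estimator does.
A condition on $N\ve^4$ cannot be avoided, because a budget of about $\ve^{-4}$ suffices to store $\ve^{-2}$ samples.
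\end{rem}

\subsection{A characterization of the sample complexity}\label{sec:32}

Let $\F^\circ$ be a uniformly bounded class, and let $\G=\{t(f-f')\mid f,f'\in\F^\circ,\ 0\le t\le1\}$.
For $\ve>0$ smaller than the diameter of $\F^\circ$, define
\[
w_r(\ve):=\inf\bigl\{\En_r(g)\bigm|g\text{ takes finitely many values, all in }\G\text{ and of norm }\ve\bigr\}.
\]

\begin{thm}\label{thm:char}
{\rm(i)} Suppose that $\F^\circ$ is invariant under translations modulo $1$.
If $n\,w_{ST}(\ve)\le1$ and $N\ve^4\le1$, then every cyclic $(n,S,T)$-trainer has $\sup_{f^\circ\in\G}R(\hat f,f^\circ)\ge c\ve^2/\Lambda^2$.

{\rm(ii)} Suppose that $\F^\circ$ contains an $n^{-1/2}$-net of at most $e^H$ elements, where $H\ge\log n\ge1$.
If $n\,w_r(\ve)\ge CH$, then some cyclic trainer with $T=1$ and $S\le CH(r+H)\log(nr)$ has $\sup_{f^\circ\in\F^\circ}R(\hat f,f^\circ)\le C\ve^2$.
\end{thm}

\begin{proof}
We prove (i) here and (ii) in the appendix (Section \ref{ap:char}).
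Take $g$ with $n\En_{ST}(g)\le2$, and apply a uniform translation and a random sign.
This does not increase $\En_{ST}$, which is convex in the law and invariant under both operations. It also gives $\E g(x)^2=\ve^2$.
After multiplication by $c/\Lambda$, Theorem \ref{thm:main} applies with $f_0=0$.
If $\hat f\sim Q_0$ is independent of $g$, then $\|\hat f-g\|\ge\|g\|$ has probability at least $1/2$ by symmetry.
Hence this event has probability at least $3/8$ when $\hat f\sim Q_g$.
\end{proof}

\begin{rem}
Consider a translation-invariant class with $H=\mathrm O(\log n)$, in the range $nS\le\ve^{-4}$.
Since $w_r/r$ is nonincreasing in $r$, the one-pass sample complexity is $1/w_S(\ve)$, up to log factors and the passage from $\F^\circ$ to $\G$.
For sparse combinations, this passage only doubles the number of terms.
The trainer in (ii) stores linear statistics chosen in advance, so that adapting the features during the pass gains nothing more in this sense.
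\end{rem}

\subsection{Sampling with replacement}

With replacement, each sample reappears in many blocks, and the proof of Theorem \ref{thm:main} breaks down.
We instead condition on the whole training set and use only the randomness of the sampling.
The $nT$ steps of a trainer can be run on a data set $z=(z_1,\dots,z_{n'})$ of any size. Let $Q_z$ be the resulting law of the output.
The next lemma says that deleting a well-spread part of the data goes unnoticed.

\begin{lem}\label{lem:delete}
Let $1/(nT)\le\tau\le1/2$. Let $D\subset\{1,\dots,n'\}$ be a random set with $|D|\le\tau n'$ and $\Pb(i\in D)\le\tau$ for each $i$.
Then every $(n,S,T)$-trainer that samples with replacement satisfies, for every $z$,
\[
\E\,\TV(Q_z,Q_{z\setminus D})\le C\tau\sqrt{N\Lambda}.
\]
\end{lem}

\begin{proof}
Fix the seed. Give each index an independent Poisson clock of rate $1/n'$, and feed $z_i$ to the trainer whenever clock $i$ rings, until $nT$ steps have been made.
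Including a step counter, the state has at most $CS\Lambda$ bits.
Deleting $D$ amounts to switching off its clocks.
Run the clocks for $K=\lceil4nT\tau\rceil\le5nT\tau$ periods of length $1/\tau$.
With or without $D$, the number of rings is Poisson with mean at least $2nT$.
By Chebyshev's inequality, the run is incomplete with probability at most $2/(nT)\le2\tau$.

Let $V_{b,i}$ record the rings of clock $i$ in period $b$, and let $V_b=(V_{b,i})_i$.
We apply Lemma \ref{lem:block} with one pass, where $\Pb$ is the law with all clocks on.
For a fixed $D$, the ratio $L_b$ equals $e^{|D|/(\tau n')}\le e$ if no clock of $D$ rings in period $b$, and $0$ otherwise.
Pinsker's inequality and the chain rule give
\[
\Var\E[L_b\mid\Pi]\le\frac{e^2}2I\bigl((V_{b,i})_{i\in D};\Pi\bigr)
\le\frac{e^2}2\sum_{i\in D}I(V_{b,i};\Pi\mid V_{b,1},\dots,V_{b,i-1}).
\]
In the last step, conditioning on more clocks increases the information because the clocks are independent.
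The summands do not depend on $D$, so the average over $D$ is at most $(e^2/2)\tau I(V_b;\Pi)\le C\tau S\Lambda$.
The sum over $b$ is at most $C\tau^2N\Lambda$, and the claim follows.
\end{proof}

\section{Sparse target function classes}\label{sec:4}

\subsection{The $\ell^0$-bounded affine class}

Let $\phi$ be a bounded function that vanishes outside $[0,1]^d$, with $\|\phi\|=1$.
Following \citet[Definition 4.1]{HS}, consider the functions on $[0,1]^d$ given by
\[
\mathcal I^0_\phi(n_s,C_0):=\Bigl\{\sum_{i=1}^{n_s}c_i\phi(A_i\cdot-b_i)\Bigm||\det A_i|^{-1},\ \|A_i\|_\infty,\ \|b_i\|_\infty,\ |c_i|\le C_0\Bigr\},
\]
where $\|\cdot\|_\infty$ is the largest absolute entry.
Let $s$ be the supremum of the $t$ for which $\phi$ lies in the Sobolev space $H^t(\R^d)$.
Under the uniform design, let $R_{\rm lin}(N)$ be the minimax risk over this class of linear estimators with $N$ samples.
Let $R_{\rm tr}(N)$ be the minimax risk of all cyclic trainers with $nST\le N$.

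\begin{thm}\label{thm:pattern}
If $0<s<\infty$, $n_s\ge s+d/2+1$, and $C_0\ge16d$, then
\[
\liminf_{N\to\infty}\frac{-\log R_{\rm lin}(N)}{\log N}=\frac{2s}{2s+d},\qquad
\liminf_{N\to\infty}\frac{-\log R_{\rm tr}(N)}{\log N}=\max\Bigl\{\frac{2s}{2s+d},\frac12\Bigr\}.
\]
\end{thm}

The proof is in the appendix (Section \ref{ap:pattern}).
The hard targets are finite differences of $\phi$, rotated, dilated, and translated at random.
They are in general neither localized nor orthogonal, and this is why Theorem \ref{thm:main} is needed for arbitrary priors.

\begin{rem}
When $\phi$ is well approximated by small networks, the empirical risk minimizer over a network of polylogarithmic size has risk $\mathrm O(n^{-1}\log^3n)$ \citep[Theorem 5.6]{HS}.
If this network is trained cyclically for $n^{o(1)}$ epochs, with words of length $n^{o(1)}$, then $N=n^{1+o(1)}$.
For every pattern with $s\ge d/2$, its exponent is then no better than that of linear estimators.
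\end{rem}

\subsection{Sparse sums of localized functions}

For localized targets we obtain a lower bound under both sampling schemes.

\begin{thm}\label{thm:bump}
Let $\psi_1,\dots,\psi_M$ be supported in disjoint sets $I_1,\dots,I_M\subset[0,1]^d$ of equal measure, with $\|\psi_\ell\|=1$ and $\sup|\psi_\ell|^2\le\kappa M$.
Let $1\le m\le M/4$ and $a>0$. Suppose that $\F^\circ$ contains $f_A=a\sum_{\ell\in A}\psi_\ell$ whenever $|A|=m$.
There is $c=c(\kappa)>0$ such that each of the conditions
\[
{\rm(i)}\ \ na^2\le c,\qquad{\rm(ii)}\ \ S\le cm,\qquad{\rm(iii)}\ \ a^2\le\frac c{\Lambda^3}\min\Bigl\{\frac1M,\frac MN\Bigr\}
\]
implies that every $(n,S,T)$-trainer has worst-case risk at least $ma^2/8$ over $\F^\circ$ under the unknown design.
For cyclic trainers, this also holds under the uniform design.
\end{thm}

\begin{proof}
Let $\hat A$ index the $m$ largest values of $\langle\hat f,\psi_\ell\rangle$.
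Pair each index of $A\setminus\hat A$ with one of $\hat A\setminus A$.
Since $(a-x)^2+y^2\ge a^2/2$ for $y\ge x$, we have $\|\hat f-f_A\|^2\ge a^2|A\setminus\hat A|/2$.
It suffices to prove $\E|A\setminus\hat A|\ge m/4$ for a uniformly random $A$.

Assume (ii). Given the seed, $\hat A$ has at most $2^S$ possible values.
Hoeffding's inequality for sampling without replacement gives $\Pb(|A\cap\hat A|\ge m/2)\le2^Se^{-m/8}\le1/2$, which is enough.

In the other cases, write $A=A_0\cup\{\ell\}$, where $\ell$ is a uniform element of $A$.
Given $A_0$, the index $\ell$ is uniform on at least $3M/4$ values.
We shall show that the law of the output is, on average over $\ell$, within distance $1/4$ of a law that depends only on $A_0$.
Then $\Pb(\ell\in\hat A)\le1/3+1/4$, which is again enough.
Put $g=a\psi_\ell$.

Under (i), the claim follows from (\ref{eq:pinsker}), which holds for both schemes.
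Under (iii) with a cyclic trainer, it follows from Theorem \ref{thm:main} with $f_0=f_{A_0}$ and $\ve=a$, because
\[
\|g\|_{L^\infty}^2\le\frac{c\kappa}{\Lambda^3},\qquad\E g(x)^2\le2\kappa a^2,\qquad
n\En_{ST}(g)\le\frac{2Na^2}M\le\frac{2c}{\Lambda^3},\qquad Na^4\le\frac{c^2}{\Lambda^6}.
\]

It remains to treat (iii) with replacement. The idea is to create the bump $g$ by deleting samples.
Let $\eta=2\Lambda a\sqrt{\kappa M}\le2\sqrt{c\kappa}\le1/4$.
With the target $f_A$ we use the density $\nu_A\propto1-\eta\sum_{i\in A}1_{I_i}$, whose values lie in $[3/4,4/3]$.
Let $P_A$ be the resulting law of one sample, and define $P_{A_0}$ likewise.
Then $\mathrm dP_A/\mathrm dP_{A_0}$ is proportional to
\[
u(x,y)=\begin{cases}(1-\eta)\exp\bigl(yg(x)-g(x)^2/2\bigr)&\text{if }x\in I_\ell,\\1&\text{otherwise.}\end{cases}
\]
For $|y|\le\Lambda$, the exponent is at most $\eta$ in absolute value, so that $u\in[1-2\eta,1]$.
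Let $\tilde u$ be $u$ clipped to this interval, and let $\tilde P\propto\tilde uP_{A_0}$.
Gaussian tails give $\TV(\tilde P^n,P_A^n)\le Cne^{-(\Lambda-1)^2/2}\le1/N$.

Let $\tau_0=3\eta/M$ and $n_1=\lfloor20n\tau_0\rfloor$. For small $c$, we have $21\tau_0\le1/2$ and $n_1\le n$.
Draw a data set $z$ of $n+n_1$ samples from $P_{A_0}$, independently of $\ell$, and mark each $z_i$ with probability $1-\tilde u(z_i)$.
If at most $n_1$ samples are marked, complete them to a set $D$ of size $n_1$ by adding unmarked samples uniformly at random.
Otherwise, declare failure and put $D=\emptyset$.

Given $\ell$, each sample is marked with probability at most $2\eta\cdot4/(3M)\le\tau_0$.
By Markov's inequality, failure has probability at most $1/10$.
Given $\ell$ and success, $z\setminus D$ has law $\tilde P^n$.

Given $z$ but not $\ell$, each sample is again marked with probability at most $\tau_0$, since it lies in at most one of the sets $I_i$.
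Hence $\Pb(i\in D\mid z)\le\tau_0+n_1/n\le21\tau_0$.
If $n_1=0$, then $D$ is empty. Otherwise, Lemma \ref{lem:delete} applies with $\tau=21\tau_0\ge1/n$. In both cases,
\[
\E\,\TV(Q_z,Q_{z\setminus D})\le C\sqrt{\kappa\Lambda^3Na^2/M}\le C\sqrt{c\kappa}.
\]
Thus the law of the output under $P_A^n$ is, on average, within $1/N+1/10+C\sqrt{c\kappa}\le1/4$ of $\E_zQ_z$, which depends only on $A_0$.
\end{proof}

\begin{rem}
The threshold $M/a^2$ for $N$ in (iii) is the sample size that a linear estimator needs for a single bump, by Lemma \ref{lem:linear}.
A family of low, disjoint bumps that shows the superiority of deep learning therefore also bounds the cost of training.
\end{rem}

\section{Learning ability of SGD with pruning}\label{sec:5}

\subsection{A training procedure}

We call an orthonormal system $(\psi_\mu)$, divided into levels $j\ge0$, \emph{localized} if there is a constant $\kappa$ with the following properties.
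Each function of level $j$ is bounded by $\kappa2^{jd/2}$ and supported in a cube of side $\kappa2^{-j}$.
Each cube of side $2^{-j}$ meets at most $\kappa$ supports of level $j$.
For wavelets, $f_a=\sum_\mu a_\mu\psi_\mu$ is a network whose units are affine copies of finitely many shared functions, as in \citet[Section 5.5]{HS}.

Fix a top level $j_*$, sparsities $m_j\ge1$, and batch sizes $B_j$.
Starting from $a=0$, repeat the following sweep $\lceil4\Lambda\rceil$ times.
\begin{quote}
Cut each level $j\le j_*$ into as few chunks as possible, each of at most $cS/\Lambda$ indices.
For each chunk, read the next $B_j$ samples and compute the gradient step
\[
z_\mu=a_\mu+\frac1{B_j}\sum\psi_\mu(X)\bigl(Y-f_a(X)\bigr)
\]
for the indices of the chunk.
In each level, retain only the $25m_j$ entries of largest magnitude seen so far.
At the end of the sweep, the retained entries replace $a$.
\end{quote}
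The output is $f_a$, clipped to the known range of the target.
This is a minibatch form of iterative hard thresholding \citep{BD,JTK}, and it resembles the pruning and regrowth of units in \citet{Evci}.

\begin{thm}\label{thm:sgd}
Let $0<\ve\le1$, and suppose that $2^{j_*d}\le Cm_j/\ve^2$ for all $j\le j_*$.
Suppose that each $f^\circ\in\F^\circ$ is bounded by a constant $F$, and that its expansion in a localized system has a subsum $f^*$ with at most $m_j$ terms of each level $j\le j_*$, no higher terms, and $\|f^\circ-f^*\|^2\le C(j_*+1)\ve^2$. If
\[
n\ge\Lambda^8\max_j\frac{m_j}{\ve^2},\qquad S\ge\Lambda^3\max_jm_j,\qquad N\ge\Lambda^8\max_j\frac{2^{jd}m_j}{\ve^2},
\]
then the procedure with $B_j=\lceil\Lambda^4m_j/\ve^2\rceil$ and words of $\mathrm O(\Lambda)$ bits is an $(n,S,T)$-trainer.
Its risk over $\F^\circ$ is $\mathrm O(\Lambda\ve^2)$ under the unknown design, for either sampling scheme.
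\end{thm}

The proof is in the appendix (Section \ref{ap:sgd}).

\subsection{Minimax rates in samples, parameters, and epochs}\label{sec:rates}

Let $0<p<2$ and $\alpha=1/p-1/2$. The first two of the following classes are from \citet[Definitions 3.5 and 4.11]{HS}.
\begin{itemize}
\item[(a)] $J_k(C_0)$ with $k\ge2$ consists of the functions $a_0+\sum_{i=1}^ka_i1_{[t_i,1]}$ on $[0,1]$ with $t_i\in(0,1]$, $|a_0|\le C_0$, and $\sum_{i\ge1}|a_i|\le C_0$.
\item[(b)] Let $\psi$ be bounded and supported in $[0,1]$, and suppose that the functions $\psi_{j,\ell}=2^{j/2}\psi(2^j\cdot-\ell)$, $0\le\ell<2^j$, are orthonormal. Let $0<\beta\le2\alpha$.
The class $\mathcal J^p_\psi$ consists of the sums $\sum a_{j,\ell}\psi_{j,\ell}$ whose $i$-th largest absolute coefficient is at most $C_1i^{-1/p}$, and with $\sum_{j'\ge j}\sum_\ell a_{j',\ell}^2\le C_22^{-\beta j}$ for all $j$.
As in their Theorem 5.10, we restrict it to functions bounded by a fixed $F>0$. Put $\bar\beta=\max\{\beta,2\alpha/(2\alpha+1)\}$.
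\item[(c)] Let $s>d/p$, $0<q\le\infty$, and $\gamma=s-d\alpha>d/2$.
The unit ball of $B^s_{p,q}([0,1]^d)$ is defined by $\|(2^{j\gamma}\|a_{j,\cdot}\|_{\ell^p})_j\|_{\ell^q}\le1$ in a sufficiently smooth, compactly supported wavelet basis of the cube \citep{CDV}. It is uniformly bounded.
\end{itemize}

\begin{thm}\label{thm:rates}
Let $S\ge\Lambda^4$, and let the design be unknown.
For either sampling scheme, the minimax risk of $(n,S,T)$-trainers is, within a factor $\Lambda^C$,
\begin{align*}
&{\rm(a)}\quad n^{-1}+N^{-1/2},\\
&{\rm(b)}\quad n^{-\frac{2\alpha}{2\alpha+1}}+S^{-2\alpha}+N^{-\frac{2\alpha\bar\beta}{2\alpha\bar\beta+2\alpha+\bar\beta}},\\
&{\rm(c)}\quad n^{-\frac{2s}{2s+d}}+S^{-\frac{2s}d}+N^{-\frac{2\gamma}{2\gamma+d}}.
\end{align*}
For cyclic trainers, the same rates hold under the uniform design.
\end{thm}

\begin{proof}
The lower bounds come from Theorem \ref{thm:bump}.
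For the upper bounds, we apply Theorem \ref{thm:sgd} with $\ve^2$ equal to the stated rate times a large power of $\Lambda$.
If $\ve>1$, the zero estimator suffices.
We omit the powers of $\Lambda$ when listing the requirements of Theorem \ref{thm:sgd}.

(a) Take $m=1$ and the normalized indicators of $M$ equal intervals.
Then $a\psi_\ell\in J_2(C_0)$ whenever $2a\sqrt M\le C_0$.
Use (i) with $M=4$ and $a^2=c/n$, and (iii) with $M=\lceil\sqrt N\rceil$ and $a^2=c/(\Lambda^3M)$.
For the upper bound, take the Haar basis, $m_j=k+1$, and $2^{j_*}\asymp\ve^{-2}$.
The requirements are $n\gtrsim\ve^{-2}$, $S\gtrsim1$, and $N\gtrsim\ve^{-4}$.

(b) Use the $M=2^j$ wavelets of one level. The functions $f_A$ belong to the class if
\[
m^{1/p}a\le C_1,\qquad ma^2\le C_2M^{-\beta},\qquad a\sqrt M\sup|\psi|\le F.
\]
Since $\beta\le2\alpha$, this holds for $M=4m$ and $a=cm^{-1/p}$, and then $ma^2\asymp m^{-2\alpha}$.
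Taking $m\asymp n^{1/(2\alpha+1)}$ in (i) and $m\asymp S$ in (ii) gives the first two terms.
For the third, define $\delta$ by $N=\delta^{-2-1/\alpha-2/\bar\beta}$, and take
\[
m\asymp\delta^{-1/\alpha},\qquad4m\le M\asymp\delta^{-2/\bar\beta},\qquad a^2=c\Lambda^{-3}\delta^{2+1/\alpha}.
\]
This is possible because $\bar\beta\le2\alpha$.
We have $M/N\asymp\delta^{2+1/\alpha}\lesssim1/M$, because $2/\bar\beta\le2+1/\alpha$.
Together with $\bar\beta\ge\beta$, this verifies the membership conditions and (iii), and the risk is at least $c\Lambda^{-3}\delta^2$.

For the upper bound, take $m_j=\lceil\ve^{-1/\alpha}\rceil$ and $2^{j_*}\asymp\ve^{-2/\bar\beta}\le\ve^{-2-1/\alpha}$.
Keeping the $m_j$ largest coefficients of a level loses energy $\mathrm O(\ve^2)$.
By boundedness, the coefficients above level $j_*$ are $\mathrm O(2^{-j_*/2})$, so their energy is at most
\[
C\sum_{i\ge1}\min\{2^{-j_*},i^{-2/p}\}\le C2^{-j_*\frac{2\alpha}{2\alpha+1}}.
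\]
It is also at most $C_22^{-\beta j_*}$, and hence it is $\mathrm O(\ve^2)$. The requirements are
\begin{equation}\label{eq:req}
n\gtrsim\ve^{-2-1/\alpha},\qquad S\gtrsim\ve^{-1/\alpha},\qquad N\gtrsim\ve^{-2-1/\alpha}\cdot\ve^{-2/\bar\beta}.
\end{equation}

(c) A high level $j$ contains $M\asymp2^{jd}$ translates of one wavelet with disjoint supports, and $f_A$ lies in the ball if $m^{1/p}a\le2^{-j\gamma}$.
Take $m=\lfloor M/4\rfloor$ and $a=c2^{-j(s+d/2)}$, with $2^{j(2s+d)}\asymp n$ in (i) and $2^{jd}\asymp S$ in (ii).
For the third term, take $m=1$, $a^2=c\Lambda^{-3}2^{-2j\gamma}$, and $2^{j(2\gamma+d)}\asymp N$. Condition (iii) holds because $2\gamma>d$.

For the upper bound, take $2^{j_*}\asymp\ve^{-1/\gamma}$, so that $2^{j_*d}\lesssim\ve^{-2}$, and
$m_j=\lceil\min\{\kappa2^{jd},(2^{-j\gamma}/\ve)^{1/\alpha}\}\rceil$.
The best $m$-term error of level $j$ is at most $m^{-\alpha}2^{-j\gamma}$, so each level loses energy at most $\ve^2$.
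The levels above $j_*$ have energy $\mathrm O(\ve^2)$.
The two expressions in the minimum are geometric in $j$, and they cross at $2^{js}\asymp1/\ve$.
Hence $\max_jm_j\lesssim\ve^{-d/s}$ and $\max_j2^{jd}m_j\lesssim\ve^{-2d/s}+\ve^{-d/\gamma}$.
The requirements are $n\gtrsim\ve^{-2-d/s}$, $S\gtrsim\ve^{-d/s}$, $N\gtrsim\ve^{-2-d/\gamma}$, and $N\gtrsim\ve^{-2-2d/s}$.
The last follows from the first two, since $N\ge nS$.
\end{proof}

Comparing the terms gives the resources that optimality requires.

\begin{cor}\label{cor:over}
Let $S$ and $T$ be at most polynomial in $n$.
Up to log factors, the unrestricted minimax rate is attainable if and only if $S\gtrsim n^{\vartheta_0}$ and $ST\gtrsim n^{\vartheta}$, where $(\vartheta_0,\vartheta)$ equals
\[
{\rm(a)}\ \ (0,1),\qquad
{\rm(b)}\ \ \Bigl(\frac1{2\alpha+1},\frac{2\alpha}{(2\alpha+1)\bar\beta}\Bigr),\qquad
{\rm(c)}\ \ \Bigl(\frac d{2s+d},\frac{d(s-\gamma)}{(2s+d)\gamma}\Bigr).
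\]
We have $\vartheta>\vartheta_0$ always in {\rm(a)}, exactly when $\beta<2\alpha$ in {\rm(b)}, and exactly when $s<d(2/p-1)$ in {\rm(c)}.
\end{cor}

\begin{rem}
The networks used under ideal optimization have about $n^{\vartheta_0}$ nonzero weights.
The factor $n^{\vartheta-\vartheta_0}$ must be paid either in additional parameters or in epochs, and the two are interchangeable.
Parameter sharing does not avoid it, because the bound holds for every architecture.
\end{rem}

\begin{rem}
In case (b), the linear projection estimator reaches accuracy $\ve$ with $M=\ve^{-2/\bar\beta}$ parameters and $M/\ve^2$ samples. Ideal deep learning improves on both.
Put $T=1$ in (\ref{eq:req}).
The optimal sample size then forces $S\gtrsim M$, and the optimal network size forces $n\gtrsim M/\ve^2$.
In one pass, the full saving in either resource leaves no saving in the other.
\end{rem}

\section{Summary and discussion}\label{sec:6}

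\subsection{Summary}

We replaced ideal optimization by an arbitrary training procedure with a finite state.
The spectral quantity that limits linear estimators also limits cyclic training, with one direction replaced by $ST$ directions.
This determined the optimal exponent in the budget for the affine class of any bounded pattern of finite positive smoothness.
For three standard sparse classes, we found the whole tradeoff among samples, parameters, and epochs, including sampling with replacement.
The superiority of deep learning in sample size can be realized by training, but on strongly sparse classes it requires polynomial overparameterization or polynomially many epochs.

\subsection{Discussion and future work}

Our results have three limitations.

First, the lower bounds do not cover a fresh permutation in each epoch, or an order that depends on the labels.
A permutation lets the trainer compute exact sums over the training set, so Lemma \ref{lem:delete} fails for it.

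Second, with replacement we need localized targets and an unknown design, because deleting samples changes the input density.
We do not know whether Theorem \ref{thm:main} holds for this scheme.

Third, the lower bounds apply to all networks, but the upper bounds use specially designed trainers.
It is open whether SGD on a dense, randomly initialized ReLU network attains the rates of Theorem \ref{thm:rates}.

\begin{thebibliography}{99}\small
\bibitem[Blumensath and Davies(2009)]{BD} Blumensath, T., Davies, M.E., 2009. Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. 27.
\bibitem[Braverman et al.(2016)]{BGMNW} Braverman, M., Garg, A., Ma, T., Nguyen, H.L., Woodruff, D.P., 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC.
\bibitem[Braverman et al.(2024)]{BGL} Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D.P., Zhang, J., 2024. A new information complexity measure for multi-pass streaming with applications. STOC.
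\bibitem[Carlen and Cordero-Erausquin(2009)]{CC} Carlen, E.A., Cordero-Erausquin, D., 2009. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. Geom. Funct. Anal. 19.
\bibitem[Cohen et al.(1993)]{CDV} Cohen, A., Daubechies, I., Vial, P., 1993. Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. 1.
\bibitem[Dagan and Shamir(2018)]{DS} Dagan, Y., Shamir, O., 2018. Detecting correlations with little memory and communication. COLT. arXiv:1803.01420.
\bibitem[Dinur(2024)]{Dinur} Dinur, I., 2024. Time-space lower bounds for bounded-error computation in the random-query model. SODA.
\bibitem[Donoho and Johnstone(1998)]{DJ} Donoho, D.L., Johnstone, I.M., 1998. Minimax estimation via wavelet shrinkage. Ann. Statist. 26.
\bibitem[Edelman et al.(2023)]{Edelman} Edelman, B.L., Goel, S., Kakade, S., Malach, E., Zhang, C., 2023. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800.
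\bibitem[Evci et al.(2020)]{Evci} Evci, U., Gale, T., Menick, J., Castro, P.S., Elsen, E., 2020. Rigging the lottery: making all tickets winners. ICML.
\bibitem[Garg et al.(2026)]{GHPS} Garg, S., Hastings, J., Pabbaraju, C., Sharan, V., 2026. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\bibitem[Hayakawa and Suzuki(2019)]{HS} Hayakawa, S., Suzuki, T., 2019. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. arXiv:1905.09195.
\bibitem[Imaizumi and Fukumizu(2019)]{IF} Imaizumi, M., Fukumizu, K., 2019. Deep neural networks learn non-smooth functions effectively. AISTATS.
\bibitem[Jain et al.(2014)]{JTK} Jain, P., Tewari, A., Kar, P., 2014. On iterative hard thresholding methods for high-dimensional M-estimation. NIPS.
\bibitem[Lovett and Zhang(2023)]{LZ} Lovett, S., Zhang, J., 2023. Streaming lower bounds and asymmetric set-disjointness. FOCS.
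\bibitem[Raz and Zhan(2020)]{RZ} Raz, R., Zhan, W., 2020. The random-query model and the memory-bounded coupon collector. ITCS.
\bibitem[Rudelson(1999)]{Rudelson} Rudelson, M., 1999. Random vectors in the isotropic position. J. Funct. Anal. 164.
\bibitem[Schmidt-Hieber(2020)]{SH} Schmidt-Hieber, J., 2020. Nonparametric regression using deep neural networks with ReLU activation function. Ann. Statist. 48.
\bibitem[Shamir(2014)]{Shamir} Shamir, O., 2014. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS.
\bibitem[Steinhardt and Duchi(2015)]{SD} Steinhardt, J., Duchi, J., 2015. Minimax rates for memory-bounded sparse linear regression. COLT.
\bibitem[Suzuki(2019)]{Suzuki} Suzuki, T., 2019. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. ICLR.
\bibitem[Suzuki and Akiyama(2021)]{SA} Suzuki, T., Akiyama, S., 2021. Benefit of deep learning with non-convex noisy gradient descent: provable excess risk bound and superiority to kernel methods. ICLR.
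\bibitem[Tropp(2015)]{Tropp} Tropp, J.A., 2015. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8.
\bibitem[Zhang and Simon(2021)]{ZS} Zhang, T., Simon, N., 2021. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. arXiv:2104.00846.
\end{thebibliography}

\appendix

\section{Mathematical supplements}

\subsection{Information about a random direction}

Inequality (\ref{eq:BL}) below is the entropy form of the geometric Brascamp--Lieb inequality \citep{CC}. We include its semigroup proof.

\begin{lem}\label{lem:BL}
Let $V$ be a standard Gaussian vector in $\R^B$, let $\Pi$ be a finite-valued random variable, and put
$v(\theta)=\Var\E[e^{\langle\theta,V\rangle-\|\theta\|^2/2}\mid\Pi]$.
For every law of $\theta$ with finite second moments and every $\Lambda\ge1$,
\[
\E_\theta\bigl[v(\theta)1\{\|\theta\|^2\le1/(4\Lambda)\}\bigr]\le4e^2\|\E\theta\theta^\top\|\,I(V;\Pi)+2e^{2-2\Lambda}.
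\]
\end{lem}

\begin{proof}
Let $\gamma_B$ be the standard Gaussian law, and let $q$ be the law of $V$ given a value of $\Pi$. It has a bounded density with respect to $\gamma_B$.
Let $q_\theta$ be its marginal in the direction $\theta/\|\theta\|$.
Let $q^t$ be the evolution of $q$ under the Ornstein--Uhlenbeck semigroup, and put $\sigma_t=\nabla\log(\mathrm dq^t/\mathrm d\gamma_B)$.
De Bruijn's identity states that $\KL(q\|\gamma_B)=\int_0^\infty\E_{q^t}\|\sigma_t\|^2\dd t$.
The semigroup commutes with taking marginals, and the score of a marginal is a conditional expectation of the corresponding component of $\sigma_t$.
Hence $\|\theta\|^2\KL(q_\theta\|\gamma_1)\le\int_0^\infty\E_{q^t}\langle\theta,\sigma_t\rangle^2\dd t$, and so
\begin{equation}\label{eq:BL}
\E_\theta\bigl[\|\theta\|^2\KL(q_\theta\|\gamma_1)\bigr]\le\|\E\theta\theta^\top\|\,\KL(q\|\gamma_B).
\end{equation}

Now let $0<r=\|\theta\|\le1/(2\sqrt\Lambda)$ and $\zeta=\langle\theta,V\rangle/r$.
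Put $L=e^{r\zeta-r^2/2}$ and $L'=e^{\min\{r\zeta,1\}-r^2/2}$.
The function $L'$ is $er$-Lipschitz in $\zeta$, and hence sub-Gaussian with variance proxy $e^2r^2$.
The Donsker--Varadhan formula gives $(\E_qL'-\E L')^2\le2e^2r^2\KL(q_\theta\|\gamma_1)$. Also,
\[
\E(L-L')^2\le\E[L^21\{\zeta>1/r\}]=e^{r^2}\Pb(\zeta>1/r-2r)\le e^{2-1/(2r^2)}\le e^{2-2\Lambda}.
\]
Thus $v(\theta)\le4e^2r^2\E_\Pi\KL(q_\theta\|\gamma_1)+2e^{2-2\Lambda}$.
The claim follows from (\ref{eq:BL}), since $\E_\Pi\KL(q\|\gamma_B)=I(V;\Pi)$.
\end{proof}

\subsection{Gram matrices and pruning}

\begin{lem}{\rm\citep{Rudelson}}\label{lem:rudelson}
Let $v_1,\dots,v_B$ be i.i.d.\ vectors in a Hilbert space with $\|v_i\|^2\le b$ and $\|\E[v_i\otimes v_i]\|\le\lambda$.
Their Gram matrix $\Gamma$ satisfies $\E\|\Gamma\|\le2B\lambda+8b\log(2B)$.
\end{lem}

\begin{proof}
We have $\|\Gamma\|=\|\sum_iv_i\otimes v_i\|$.
Symmetrize, and apply the bound for matrix Rademacher series \citep[Chapter 4]{Tropp} in the span of the $v_i$, whose dimension is at most $B$. This gives
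$\E\|\Gamma\|\le B\lambda+2\sqrt{2b\log(2B)\,\E\|\Gamma\|}\le B\lambda+\frac12\E\|\Gamma\|+4b\log(2B)$.
\end{proof}

The benefit of retaining more entries than the target has is known from \citet{JTK}. We use it in the following form.

\begin{lem}\label{lem:prune}
Let $a^*$ have support $A$ with $|A|\le m$.
Let $A'$ index the $25m$ entries of $z$ of largest magnitude, or all entries if there are fewer.
Then $\|z_{A'}-a^*\|\le\frac65\|(z-a^*)_{A\cup A'}\|$.
\end{lem}

\begin{proof}
We have $z_{A'}-a^*=(z-a^*)_{A\cup A'}-z_{A\setminus A'}$.
If $t=|A\setminus A'|>0$, then $|A'\setminus A|\ge24m+t\ge25t$.
Hence $\|z_{A\setminus A'}\|\le\frac15\|z_{A'\setminus A}\|=\frac15\|(z-a^*)_{A'\setminus A}\|$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:char}(ii)}\label{ap:char}

Put $w=w_r(\ve)\le\ve^2$. The assumption gives $\ve^2\ge CH/n$, and in particular $n$ is at least a large multiple of $H$.
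Let $\mathcal D$ be the set of differences of net points that have norm at least $\ve$.
If it is empty, any net point is a good output.

We first find a subspace that sees every element of $\mathcal D$.
On the span of $\mathcal D$, we have $\En_r(g)=\max\E\langle g,\Theta g\rangle$, where $0\preceq\Theta\preceq\mathrm{Id}$ and $\tr\Theta\le r$.
Apply the minimax theorem to the finite set $\{\ve g/\|g\|\mid g\in\mathcal D\}\subset\G$.
It gives one such $\Theta$ with $\langle g,\Theta g\rangle\ge w$ for all $g\in\mathcal D$.
Let $G$ be a matrix with $q=\lceil C(r+H)\rceil$ rows and independent centered Gaussian entries of variance $1/q$.
By the chi-square tail bound, $\|G\Theta^{1/2}g\|^2\ge w/2$ holds for all $g\in\mathcal D$ with probability greater than $1/2$.
By the Chevet--Gordon inequality, $\E\|G\Theta^{1/2}\|\le1+\sqrt{r/q}\le2$, so $\|G\Theta^{1/2}\|\le4$ with probability at least $1/2$.
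Fix $G$ with both properties, and let $\V$ be the row space of $G\Theta^{1/2}$. Then $\dim\V\le q$ and
\begin{equation}\label{eq:sketch}
\|P_\V g\|^2\ge w/32\qquad(g\in\mathcal D).
\end{equation}

The trainer uses the median of means.
Let $(e_i)$ be an orthonormal basis of $\V$, and split the data into $K=\lceil24H\rceil$ groups of size $\lfloor n/K\rfloor$.
For group $k$, store the average $u_k\in\V$ of $Y\sum_ie_i(X)e_i$.
For a unit vector $v\in\V$, the variable $\langle u_k,v\rangle$ has mean $\langle f^\circ,v\rangle$ and variance $\mathrm O(H/n)$.
By Chebyshev's and Hoeffding's inequalities, its median $M(v)$ over the groups is within $\mathrm O(\sqrt{H/n})$ of $\langle f^\circ,v\rangle$, except with probability $e^{-K/8}\le e^{-3H}$.
With probability at least $1-1/n$, this holds for all the vectors $v_g=P_\V g/\|P_\V g\|$ with $g\in\mathcal D$.

Output a net point $\hat f$ that minimizes $\max_g|M(v_g)-\langle\hat f,v_g\rangle|$, and let $f^*$ be the net point nearest to $f^\circ$.
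On the above event, $|\langle\hat f-f^*,v_g\rangle|=\mathrm O(\sqrt{H/n})$ is less than $\sqrt{w/32}$ for every $g\in\mathcal D$.
By (\ref{eq:sketch}), $\hat f-f^*\notin\mathcal D$, that is, $\|\hat f-f^*\|<\ve$.
The risk is therefore $\mathrm O(\ve^2+1/n)=\mathrm O(\ve^2)$.

Finally, clip each $Ye_i(X)$ at $\pm n\sqrt q$ and round it to a multiple of $(nq)^{-1/2}$.
By Chebyshev's inequality, some value is clipped with probability $\mathrm O(1/n)$. Rounding moves each $u_k$ by at most $n^{-1/2}$.
The bound is unchanged, and the $Kq$ sums occupy $\mathrm O(Kq\log(nq))$ bits.\qed

\subsection{Proof of Theorem \ref{thm:pattern}}\label{ap:pattern}

\emph{Upper bounds on the risk.}
Fix $0<t<s$. The elements of the class are restrictions of functions that are uniformly bounded in $H^t(\R^d)\cap L^\infty$.
Hence they are within $Ck^{-t/d}$ of a space $\V_k$ of piecewise polynomials of dimension at most $k$.
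The linear projection estimator on $\V_k$ has risk $\mathrm O(k/n+k^{-2t/d})$, which gives the exponent $2t/(2t+d)$.

Mollifying $\phi$ at scale $\delta$ changes it by $\mathrm O(\delta^{\min\{t,1\}})$ in $L^2$ and makes it $\mathrm O(1/\delta)$-Lipschitz.
A polynomially fine grid of parameters therefore gives an $n^{-1/2}$-net, and $H=\mathrm O(\log n)$.
For a suitable $k\asymp\ve^{-d/t}$, each $g\in\G$ of norm $\ve$ has $\|P_{\V_k}g\|^2\ge\ve^2/2$, so that $w_1(\ve)\ge\ve^2/(2k)$.
Theorem \ref{thm:char}(ii) with $r=1$ gives a trainer with $N=\mathrm O(n\log^3n)$ and risk $\mathrm O((n^{-1}\log n)^{2t/(2t+d)})$. Now let $t\uparrow s$.

For the exponent $1/2$, put $\ve^2=Cn^{-1}\log n$.
In Section \ref{ap:char}, take for $\V$ the piecewise constant functions on a grid of $q=n^{\mathrm O(1)}$ cells, so fine that (\ref{eq:sketch}) holds with $w=\ve^2$.
In the basis of normalized indicators, the vectors $u_k$ have at most $n$ nonzero coordinates in total.
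They can be stored in $\mathrm O(n\log n)$ bits, and hence $N=\mathrm O(n^2\log n)$.

\emph{A prior.}
Let $\hat\phi(\zeta)=\int\phi(x)e^{-2\pi i\zeta\cdot x}\dd x$. Fix $u\ge s$ and $0<\eta<\min\{s,1\}$.
Since $\phi\notin H^{s+\eta/2}$, there is a coordinate, say the first, such that
\[
\int_{2^j\le|\zeta_1|<2^{j+1}}|\hat\phi|^2\ge2^{-2(s+\eta)j}
\]
for infinitely many $j$. For such a large $j$, let $h=2^{-j-2}$ and $q=n_s-1$, and let $e_1$ be the first coordinate vector. Define
\[
\chi=\sum_{i=0}^q(-1)^i\binom qi\phi(\cdot-ihe_1),\qquad\text{so that}\qquad|\hat\chi(\zeta)|=|2\sin(\pi h\zeta_1)|^q|\hat\phi(\zeta)|.
\]
The multiplier is at least $1$ on the above slab, so $\|\chi\|\ge h^{s+\eta}$.
Since $\phi\in H^{s-\eta}$ and $2q\ge2s+d$, for every $\rho>0$ we have
\begin{equation}\label{eq:annulus}
\rho^{-d}\int_{\rho\le|\zeta|\le2\rho}|\hat\chi|^2\le C\min\{1,h\rho\}^{2q}\rho^{-2(s-\eta)-d}\le Ch^{2(s-\eta)+d}.
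\end{equation}

Let $\ve=h^{u+2\eta}$. Choose a sign, an orthogonal matrix $U$, a number $r\in[8\sqrt d,16\sqrt d]$, and a point $b\in[1/4,3/4]^d$, independently and uniformly. Put
\[
g(x)=\pm\frac\ve{\|\chi\|}r^{d/2}\chi\bigl(rU(x-b)\bigr).
\]
Since $\chi$ is supported in $[0,2]^d$, the function $g$ is supported within distance $1/4$ of $b$, and hence in $[0,1]^d$. Thus $\|g\|=\ve$.
Since $\ve/\|\chi\|\le h^{u-s+\eta}$, we have $\|g\|_{L^\infty}\le Ch^\eta$, and $g\in\mathcal I^0_\phi(n_s,16d)$ for small $h$.
Averaging over $b$ gives $\E g(x)^2\le2^d\ve^2$.
For $f\in L^2$, extending the integral over $b$ to $\R^d$ and using Plancherel's theorem gives
\[
\E\langle g,f\rangle^2\le\frac{2^d\ve^2}{\|\chi\|^2}\int|\hat f(\zeta)|^2\,\E\bigl[r^{-d}|\hat\chi(U\zeta/r)|^2\bigr]\dd\zeta.
\]
With $\rho=|\zeta|/(16\sqrt d)$, the vector $U\zeta/r$ has a density bounded by $C\rho^{-d}$ on the annulus of radii $\rho$ and $2\rho$.
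By (\ref{eq:annulus}), we conclude that $\En_1(g)\le Ch^{2u+d}$.

\emph{Lower bounds on the risk.}
For linear estimators, take $u=s$ and $\lfloor h^{-2s-d}\rfloor$ samples. Lemma \ref{lem:linear} bounds the risk below by $ch^{2s+4\eta}$.

For trainers, take $u=\max\{s,d/2\}$ and $N_j=\lfloor h^{-(2u+d-\eta)}\rfloor$.
By adding unused bits, a trainer with budget at most $N_j$ becomes one with budget $N\in[N_j,2N_j]$.
Then $n\En_{ST}(g)\le N\En_1(g)\le Ch^\eta$. Also $N\ve^4\le2h^\eta$, because $4u\ge2u+d$.
Since $\Lambda=\mathrm O(\log(1/h))$, Theorem \ref{thm:main} applies for small $h$.
The symmetry argument in the proof of Theorem \ref{thm:char}(i) gives $R_{\rm tr}(N_j)\ge\frac38h^{2u+4\eta}$.
Letting $j\to\infty$ along our sequence, and then $\eta\to0$, completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:sgd}}\label{ap:sgd}

The assumptions give $j_*\le C\Lambda$, $\ve^2\ge1/N$, and $c\Lambda^42^{j_*d}\le B_j\le n$.

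\emph{Resources.}
The old and the new sparse vector occupy $\mathrm O(\Lambda^2\max_jm_j)\le S/2$ bits, and a chunk occupies at most $S/2$ bits.
The number of samples read is at most
\[
C\Lambda\sum_{j\le j_*}\Bigl(1+\frac{\Lambda2^{jd}}S\Bigr)B_j\le C\Bigl(\frac n{\Lambda^2}+\frac N{\Lambda S}\Bigr)\le nT.
\]

\emph{Uniform control of the minibatches.}
We may clip the noise variables at $\pm\Lambda$. They remain centered, and the run changes with probability at most $1/N$.
Let $P$ denote expectation over one sample.
For a fixed function $\phi$ with $|\phi|\le b$ and $P\phi^2\le v$, its mean over a given minibatch of size $B\le n$ differs from $P\phi$ by at most
\begin{equation}\label{eq:bern}
C\bigl(\sqrt{v\Lambda/B}+b\Lambda/B\bigr),
\end{equation}
except with probability $N^{-5}$.
In the cyclic case, the minibatch consists of distinct samples at non-random positions, and this is Bernstein's inequality.
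With replacement, apply that inequality first to the means of $\phi$ and $\phi^2$ over the training set, the latter being at most $2v+Cb^2\Lambda/n$, and then conditionally to the minibatch.

Let $a^*$ be the coefficient vector of $f^*$.
Its entries of level $j$ are $\mathrm O(2^{-jd/2})$, because $f^\circ$ is bounded. Hence $|f^*|\le C\Lambda$.
With probability $1-\mathrm O(1/N)$, the bound (\ref{eq:bern}) holds for every minibatch and all the functions $\psi_\mu\psi_{\mu'}$ and $\psi_\mu(x)(y-f^*(x))$ of levels at most $j_*$.
These functions do not depend on the iterates, so the reuse of samples causes no difficulty. We work on this event.

\emph{Contraction.}
Let $\Gamma=(P\psi_\mu\psi_{\mu'})$. Since $1/2\le\nu\le3/2$, we have $\|\mathrm{Id}-\Gamma\|\le1/2$.
In a given sweep, let $\hat\Gamma$ be the empirical version of $\Gamma$, where row $\mu$ is computed on the minibatch used for $\mu$. Then
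\[
z-a^*=(\mathrm{Id}-\hat\Gamma)(a-a^*)+b+e,\qquad b_\mu=P[\psi_\mu(f^\circ-f^*)],
\]
where $e_\mu$ is the deviation of the minibatch mean of $\psi_\mu(x)(y-f^*(x))$.
Bessel's inequality gives $\|b\|\le\frac32\|f^\circ-f^*\|\le C\sqrt\Lambda\,\ve$.
By (\ref{eq:bern}), $e_\mu^2\le C\Lambda^3/B_j\le C\ve^2/(\Lambda m_j)$ on level $j$.

Consider the block of $\hat\Gamma-\Gamma$ between levels $j\le j'$, in either order, and put $B=\min_iB_i$.
The product $\psi_\mu\psi_{\mu'}$ is bounded by $C2^{(j+j')d/2}$ and has second moment at most $C2^{jd}$.
By (\ref{eq:bern}), the entries of the block are at most $C\sqrt{\Lambda2^{jd}/B}$.
A coarse function meets $\mathrm O(2^{(j'-j)d})$ fine ones, and a fine function meets $\mathrm O(1)$ coarse ones.
By Schur's test, the block has norm at most $C\sqrt{\Lambda2^{j'd}/B}\le C\Lambda^{-3/2}$.
Hence $\|\hat\Gamma-\Gamma\|\le C(j_*+1)\Lambda^{-3/2}\le1/8$.

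Apply Lemma \ref{lem:prune} to each level. It involves at most $26m_j$ entries of $e$ on level $j$, and their total energy over all levels is $\mathrm O(\ve^2)$.
The next iterate $a^+$ therefore satisfies
\[
\|a^+-a^*\|\le\frac65\Bigl(\frac58\|a-a^*\|+C\sqrt\Lambda\,\ve\Bigr)\le\frac34\|a-a^*\|+C\sqrt\Lambda\,\ve.
\]
After $\lceil4\Lambda\rceil$ sweeps, $\|f_a-f^\circ\|^2\le C\Lambda\ve^2$.

\emph{Precision.}
Round each summand and each $z_\mu$ to a multiple of $N^{-2}$. This error is absorbed in the bound for $e_\mu$.
On our event the iterates satisfy $\|a\|\le C\sqrt\Lambda$, so all the numbers are at most $N^C$ and fit into $\mathrm O(\Lambda)$ bits.
In case of overflow, the trainer outputs $0$.
Clipping the output to $[-F,F]$ does not increase the error, and it bounds the contribution of the complementary event by $\mathrm O(1/N)=\mathrm O(\ve^2)$.\qed

\end{document}
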